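# The Best Response Time That Long Paths Can Guarantee for DAG Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** He et al. (RTSS 2022) bound the response time of a DAG task on $m$ cores using the lengths of a list of disjoint paths that covers the DAG and begins with a longest path. This paper determines how far their guarantee can be improved from the same numbers when the scheduler may be chosen freely. We give a closed-form value $R^*$ such that, in discrete time, every DAG with such a list can be scheduled within $\lfloor R^*\rfloor$, and some DAG with such a list needs $\lfloor R^*\rfloor$ under every scheduler. When the volume is at most $m+1$ times the longest path, $R^*$ equals the long-path bound. For larger volumes, the long-path bound exceeds $R^*$ by a factor of up to $3/2$ and can allocate almost twice the necessary cores. We further show that a non-preemptive schedule achieves $(1+\epsilon)R^*$ with $O(\sqrt{m\log(1/\epsilon)}+\log(1/\epsilon))$ extra cores, for $0<\epsilon\le 1/2$. A second construction shows that this number is optimal up to a constant factor for large $m$ and $e^{-m}\le\epsilon\le m^{-3}$.

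## I. Introduction

This paper studies the limits of response time guarantees that are computed from path lengths. For a DAG (directed acyclic graph) task with volume $C$ and longest path length $L$, Graham's bound on $m$ cores is $L+(C-L)/m$ [1]. He et al. [2] sharpened it to $L+F(m)$, where $F$ is computed from the lengths of several disjoint paths. They also proposed these lengths as a task model for federated scheduling.

Their bound holds for every work-conserving scheduler, including the worst one. A designer, however, can assign priorities, add edges, or compute a whole schedule offline. It is natural to ask how much more the same path lengths guarantee under the best scheduler.

We show that the answer is

$$R^*(m)=\min\Big\{L+\frac{C-L}{m},\ qL+F(qm)\Big\},\qquad q=\max\Big\{1,\Big\lceil\frac{C-L}{mL}\Big\rceil\Big\}.$$

- **The exact limit (Theorem 2).** In the discrete-time model of [2], the optimal response time of the worst DAG admitting a path list with given lengths is $\lfloor R^*(m)\rfloor$. If $C\le(m+1)L$, no scheduler improves the long-path bound beyond rounding. Otherwise that bound degenerates to Graham's, and it can be improved by a factor of up to $3/2$.
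- **Non-preemptive scheduling (Theorems 3 and 4).** A polynomial-time algorithm approaches $R^*(m)$ without preemption, using $o(m)$ extra cores. No constant number of extra cores is enough. For accuracy $e^{-m}\le\epsilon\le m^{-3}$ and large $m$, the right number is $\Theta(\sqrt{m\log(1/\epsilon)})$.
- **Core allocation (Theorem 5).** For deadlines below $2L$, the allocation of [2] is optimal for its path lengths, up to one time unit in the deadline. For larger deadlines it can be reduced by a factor approaching 2, and by no more.

The main difficulty lies in the non-preemptive result, because a long vertex holds its core while many short vertices come and go. We schedule $q$ copies of every vertex under two virtual clocks, and then keep one copy of each.

Section II discusses earlier work and Section III fixes the model. Section IV proves the exact limit. Section V treats non-preemptive schedules and Section VI treats core allocation. Section VII compares the bounds numerically, and Section VIII concludes.

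## II. Related Work

For one DAG task, the closest results are [2] and its successors. He et al. [3] allowed arbitrary path lists and found the best list by minimum-cost flow. Ueter et al. [4] obtained a bound of the same form using two priority levels. None of these bounds is below Graham's when $C\ge(m+1)L$, as inequality (2) below shows. Other methods use the whole graph to add edges [5] or assign vertex priorities [6], [7]. They can do better on individual DAGs, but our lower bound applies to the schedules they produce. To our knowledge, the best guarantee over all schedulers has not been determined before.

In classical scheduling, Brent [9] simulated many processors by fewer, level by level. Lemma 4 is an application of his argument. Graham [1] showed that going from $K$ to $m$ processors slows a list schedule by a factor of at most $1+(K-1)/m$. Rustogi and Strusevich [10] gave tight bounds on the effect of adding machines for independent jobs. Corollary 3 is a non-preemptive counterpart of Brent's simulation for jobs with precedence constraints and arbitrary lengths.

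We use Gale's theorem on 0-1 matrices [11], and randomized rounding with conditional expectations [12]. Nested instances with jobs at widely separated scales, as in Section V-D, are familiar from machine minimization [13].

## III. Preliminary

### A. Task Model

A task is a DAG $G=(V,E)$ in which each vertex has a positive integer worst-case execution time (WCET) $c(v)$. Dummy vertices of zero WCET are deleted, keeping the ancestor relation among the others. A *generalized path* is a set of vertices totally ordered by the ancestor relation. Its length is the sum of its WCETs.

**Definition 1 (Profile).** A profile is a tuple $\mathcal P=\langle C,(L_i)_0^k\rangle$ of positive integers with $L=L_0\ge\dots\ge L_k$ and $C=\sum_i L_i$. A DAG *has profile* $\mathcal P$ if its longest path has length $L$ and $V$ can be partitioned into generalized paths of lengths $L_0,\dots,L_k$.

This is the hypothesis of the bound in [2], for a list that covers the DAG. A DAG may have several profiles, and the greedy algorithm of [2] returns one of them. We do not assume that the given profile is the greedy one.

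### B. Runtime Behavior

A schedule runs each vertex for $c(v)$ time, on one core at a time, after its predecessors have finished. Its length is the response time. Schedules may be computed offline and may leave cores idle. If a vertex completes early, a precomputed schedule remains valid by idling for the rest of its allotted time.

A schedule is *slotted* if vertices start, stop and migrate only at integer times. This is the discrete-time model of [2]. Let $\mathrm{OPT}_m(G)$ be the minimum length of a slotted schedule on $m$ cores.

Fixed-priority schedules, preemptive or not, are slotted when vertices run for their WCETs. Any non-preemptive schedule can be shifted left to become slotted. Lower bounds on $\mathrm{OPT}_m$ therefore apply to both classes. They do not apply to arbitrarily fine time slicing, under which $m+1$ parallel unit vertices finish in time $1+1/m$ [14].

In a non-preemptive schedule, $s(v)$ and $f(v)$ are the start and finish times of $v$. The *load* $p(x)$ is the number of vertices with $s(v)\le x<f(v)$. The *contention-free schedule* uses unlimited cores and starts each vertex as soon as its predecessors finish.

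### C. The Long-Path Bound

For integers $j\ge0$ and $M\ge1$, define

$$r_j=\sum_{i>j}L_i,\qquad F(M)=\min_{0\le j<M}\frac{r_j}{M-j}.$$

Thus $r_0=C-L$, and $r_j=0$ for $j\ge k$.

**Theorem 1 ([1], [2]).** Every work-conserving schedule of a DAG with profile $\mathcal P$ on $m$ cores has length at most $B(m):=L+F(m)$. In particular, its length is at most Graham's bound $\mathrm{Gr}(m):=L+r_0/m$.

## IV. Response Time Analysis

### A. The New Bound

Fix $\mathcal P$ and $m$, and define

$$q=\max\Big\{1,\Big\lceil\frac{r_0}{mL}\Big\rceil\Big\},\qquad R^*(m)=\min\{\mathrm{Gr}(m),\ qL+F(qm)\}.\tag{1}$$

**Lemma 1.**

(a) $qL\le R^*(m)\le \mathrm{Gr}(m)\le(q+1)L$.

(b) If $r_0\ge ML$, then $F(M)=r_0/M$.

(c) If $R^*(m)<\mathrm{Gr}(m)$, then $R^*(m)=qL+r_j/(qm-j)$ for some $j\ge0$ with $1\le qm-j\le m$.

*Proof.* Part (a) follows from $(q-1)mL\le r_0\le qmL$. Since no path is longer than $L$, we have $r_j\ge r_0-jL$, and so

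$$\frac{r_j}{M-j}\ge L+\frac{r_0-ML}{M-j}.\tag{2}$$

If $r_0\ge ML$, the right-hand side is smallest at $j=0$, where equality holds. This proves (b).

For (c), take $M=qm$, so that $r_0-ML\le0$. If $qm-j\ge m$, then (2) gives $qL+r_j/(qm-j)\ge \mathrm{Gr}(m)$. Hence the minimizing $j$ has $qm-j<m$. ∎

**Lemma 2.** The contention-free schedule of a DAG with profile $\mathcal P$ has length $L$. Its load satisfies $p\ge1$ on $[0,L)$, $\int p=C$, and $\int(p-j-1)^+\le r_j$ for all $j\ge0$.

*Proof.* The first three statements are immediate. At any time, at most $j+1$ running vertices belong to the first $j+1$ generalized paths. The remaining vertices have volume $r_j$. ∎

### B. A Lower Bound for Every Scheduler

We use the following form of Gale's theorem [11]. Let $a_1,\dots,a_k$ and $b_1\ge\dots\ge b_L$ be nonnegative integers. There is a 0-1 matrix with row sums at most $a_i$ and column sums $b_\tau$ if and only if $b_1+\dots+b_h\le\sum_i\min(a_i,h)$ for every $h\le L$.

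**Lemma 3.** For every $\mathcal P$ and $m$, some fork-join DAG $G$ of unit vertices has profile $\mathcal P$ and $\mathrm{OPT}_m(G)\ge\lfloor R^*(m)\rfloor$.

*Proof.* Let $y=\lfloor R^*(m)\rfloor-qL$. By Lemma 1(a), $0\le y\le L$. By (1),

$$y\le F(qm),\qquad m\big((q-1)L+y\big)\le r_0.\tag{3}$$

Set $b_\tau=qm$ for $\tau\le y$ and $b_\tau=(q-1)m$ for $y<\tau\le L$. Let $g(h)=\sum_{i=1}^k\min(L_i,h)$. We verify that $b_1+\dots+b_h\le g(h)$.

The function $g$ is concave with $g(0)=0$, and the left-hand side is linear on $[0,y]$ and on $[y,L]$. So it suffices to check two points.

- At $h=L$ we have $g(L)=r_0$, and the inequality is the second part of (3).
- At $h=y$, let $j$ be the number of indices $i\ge1$ with $L_i>y$. Then $g(y)=jy+r_j$. If $j\ge qm$, this is at least $qmy$. Otherwise $r_j\ge(qm-j)y$ by (3), and again $g(y)\ge qmy$.

Take the matrix given by Gale's theorem with $a_i=L_i$. Add ones until row $i$ has exactly $L_i$ of them, and add a row 0 consisting of $L$ ones. Create a unit vertex for each one in the matrix. Put an edge from every vertex of each column to every vertex of the next.

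The longest path has length $L$, and the rows are generalized paths of lengths $L_0,\dots,L_k$. So $G$ has profile $\mathcal P$. The columns must execute one after another, and column $\tau$ has at least $b_\tau+1$ vertices. Each of the first $y$ columns therefore takes at least $q+1$ time units, and each other column takes at least $q$. The total is at least $qL+y$. ∎

### C. The Exact Limit

**Lemma 4.** Every DAG $G$ with profile $\mathcal P$ has $\mathrm{OPT}_m(G)\le\lfloor R^*(m)\rfloor$.

*Proof.* Let $p_\tau$ be the load in the $\tau$-th time unit of the contention-free schedule. Execute these $p_\tau$ unit pieces in $\lceil p_\tau/m\rceil$ time units, for $\tau=1,\dots,L$ in order. Since $\lceil p_\tau/m\rceil\le1+(p_\tau-1)/m$, the length is at most $\mathrm{Gr}(m)$.

If $R^*(m)<\mathrm{Gr}(m)$, take $j$ from Lemma 1(c) and put $b=qm-j\le m$. If $\lceil p_\tau/m\rceil=q+h$ with $h\ge1$, then

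$$p_\tau-j-1\ge b+(h-1)m\ge hb.$$

Hence $\lceil p_\tau/m\rceil\le q+(p_\tau-j-1)^+/b$ for every $\tau$. By Lemma 2, the length is at most $qL+r_j/b=R^*(m)$. The length is an integer, so it may be rounded down. ∎

Lemmas 3 and 4 give the first main result.

**Theorem 2.** For every profile $\mathcal P$ and every $m\ge1$,

$$\max\{\mathrm{OPT}_m(G): G\text{ has profile }\mathcal P\}=\lfloor R^*(m)\rfloor .$$

**Corollary 1.** If $C\le(m+1)L$, then $R^*(m)=B(m)$. Otherwise $B(m)=\mathrm{Gr}(m)$ and $1\le B(m)/R^*(m)\le1+1/q\le3/2$. The constant $3/2$ cannot be lowered.

*Proof.* The first case is $q=1$. The second follows from Lemma 1(a) and (b). For $2m$ paths of length $L$ and $m\ge2$, we have $R^*(m)=2L$ and $B(m)=(3-1/m)L$. ∎

**Example 1.** Let $m=4$, and take seven paths of length 10, one of length 4 and one of length 2. Then $B(4)=\mathrm{Gr}(4)=26.5$. Since $q=2$ and $F(8)=2$, we get $R^*(4)=22$. The fork-join DAG with layer sizes $9,9,8,8,7,7,7,7,7,7$ has this profile and needs 22 time units.

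## V. Computing Non-Preemptive Schedules

The schedule of Lemma 4 may interrupt a vertex at every time unit. This section removes all interruptions.

**Method Overview.** Let $G^q$ be the DAG with $q$ copies of every vertex of $G$. For each edge $(u,v)$ of $G$, all copies of $u$ precede all copies of $v$. We schedule $G^q$ non-preemptively on $qm+1$ cores within time $R^*(m)$. Keeping one random copy of each vertex leaves an expected load of at most $m+1$. A second application of the same algorithm, with $q=1$, removes the remaining overloads.

Running the copies of each vertex back to back would multiply both terms of $L+F(qm)$ by $q$. To multiply only the first, a delayed vertex recovers time by overlapping its copies.

### A. Scheduling the Copies

The input is a non-preemptive *reference schedule* of $G$ within $[0,T]$, on any number of cores, and positive integers $q$ and $M$. In Sections V-A and V-B, $s(v)$, $f(v)$ and $p$ refer to the reference schedule, with $p(x)=0$ for $x\ge T$.

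**Algorithm 1 (Scheduling $G^q$ on $M$ cores).**

1. Keep two clocks $X$ and $Z$, both starting at 0, with the following rates.

| Mode | Condition | Rate of $X$ | Rate of $Z$ |
|---|---|---|---|
| full | all $M$ cores are busy | 1 | 0 |
| race | a core is idle and $Z<X$ | 0 | $q$ |
| normal | a core is idle and $Z=X$ | 1 | 1 |

2. Each vertex $v$ has copies $0,\dots,q-1$ and a private clock $H_v$. Until copy 0 starts, $H_v=X-q\,s(v)$. Afterwards $H_v$ advances at rate 1. Copy $i$ is *released* once $H_v\ge i\,c(v)$.
3. When copy $i<q-1$ of $v$ finishes and copy $i+1$ has not started, start copy $i+1$ on the same core.
4. After applying step 3, keep starting copies on idle cores while possible. A copy may start if it is released, all its predecessors in $G^q$ have finished, and the lower-numbered copies of the same vertex have started.

The copy started in step 3 is already released, because $H_v$ has advanced by $c(v)$ since copy $i$ started. Also, $Z\le X$ at all times.

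Between consecutive starts and finishes, the mode changes at most once, so there are finitely many events. We let the clocks continue after all copies finish. The total time in full mode is finite, so $Z\to\infty$.

**Example 2.** Take $M+1$ parallel unit vertices, with $M\ge3$ and $q=2$. During $[0,2]$, $M$ vertices run their copies back to back. Now $X=2$ and $Z=0$, so both copies of the last vertex are released. They run together in race mode, and the schedule ends at time 3 instead of 4.

### B. Analysis of the Algorithm

The first lemma shows that no vertex falls behind the clock $Z$.

**Lemma 5.** Let $t_v^*$ be the last time at which $Z=q\,s(v)$. Copy 0 of $v$ starts no later than $t_v^*$. When the last copy of $v$ finishes, $Z\le q\,f(v)$.

*Proof.* We use induction in topological order. Every predecessor $u$ of $v$ finishes when $Z\le qf(u)\le qs(v)$, and hence by time $t_v^*$. At that time $X\ge Z=qs(v)$, so copy 0 is released. Since $Z$ increases immediately after $t_v^*$, a core is idle once step 4 has been applied at $t_v^*$. Therefore copy 0 has started.

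Write $c=c(v)$. Let $t_0$ be the start of copy 0, and let $t_1$ be the finish of copy $q-1$. Let $ic+\delta_i$ be the value of $H_v$ when copy $i$ starts. By step 3,

$$\delta_0\ge\delta_1\ge\dots\ge\delta_{q-1}=:\delta\ge0 .$$

By the first paragraph and the definition of $H_v$,

$$Z(t_0)\le qs(v),\qquad X(t_0)=qs(v)+\delta_0,\qquad t_1-t_0=qc+\delta-\delta_0.\tag{4}$$

Define $W=\bigcup_{i=0}^{q-1}[ic,\,ic+\delta)$. If $t\ge t_0$ and $H_v(t)\in W$, then some released copy of $v$ has not started. By step 4, the mode at time $t$ is full. There are two cases.

*Case 1: $\delta\ge c$.* Here $W=[0,(q-1)c+\delta)$, so the mode is full throughout $[t_0,t_1-c)$. Hence $Z(t_1)\le Z(t_0)+qc\le qf(v)$.

*Case 2: $\delta<c$.* Here $W$ has measure $q\delta$. Let $a$ be the time spent in full mode during $[t_0,t_1]$. Every value in $W$ is either below $\delta_0$ or is taken by $H_v$ during that time. Therefore

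$$q\delta\le\delta_0+a.\tag{5}$$

Consider $Y=\big(Z+(q-1)X\big)/q$, which satisfies $Y\ge Z$. Its rate is $1-1/q$ in full mode and 1 in both other modes. By (4) and (5),

$$
\begin{aligned}
Z(t_1)\le Y(t_1)&\le qs(v)+\Big(1-\frac1q\Big)\delta_0+(t_1-t_0)-\frac aq\\
&=qf(v)+\delta-\frac{\delta_0+a}{q}\ \le\ qf(v). \qquad∎
\end{aligned}
$$

The second lemma charges the time in full mode to the load of the reference schedule.

**Lemma 6.** Let $\Phi$ be the set of times in full mode. Then

$$M|\Phi|\le\int_\Phi p\big(X(t)/q\big)\,dt .$$

*Proof.* Call $v$ *active* when $0\le H_v<qc(v)$. An active vertex has $X\ge qs(v)$. Since $H_v\ge X-qs(v)$ at all times, it also has $X<qf(v)$. So at most $p(X/q)$ vertices are active.

Let $a_v$ be the time for which $v$ is active within $\Phi$. Let $a'_v$ be the time outside $\Phi$ for which $v$ is active and $H_v$ is advancing. The clock $H_v$ has rate 0 or 1, has rate 1 on $\Phi$, and passes through all of $[0,qc(v))$. Thus $a_v+a'_v=qc(v)$.

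We claim that a copy of $v$ is running at every time $t$ counted in $a'_v$. Suppose that copy 0 has not started. Then $H_v$ is advancing with $X$, so the mode is normal and $Z=X\ge qs(v)$ is increasing. This gives $t\ge t_v^*$, contradicting Lemma 5. So copy 0 has started.

Now let $i=\lfloor H_v(t)/c(v)\rfloor$. Copy $i$ is released and a core is idle, so copy $i$ has started. It started when $H_v\ge ic(v)$, so it has not finished. This proves the claim.

The copies of $v$ receive $qc(v)$ core time in total, of which at least $a'_v$ lies outside $\Phi$. So they receive at most $a_v$ within $\Phi$. Summing over $v$ gives $M|\Phi|\le\sum_v a_v$, and the lemma follows. ∎

**Lemma 7.** Let $\theta$ be a real number with $0\le\theta<M$ and $q(M-\theta)\le M$. Let $\rho=\int_0^T(p-\theta)^+$. Algorithm 1 schedules $G^q$ non-preemptively on $M$ cores within time

$$qT+\frac{\rho}{M-\theta}.$$

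*Proof.* Let $R$ be the length of the schedule. Divide $[0,R]$ into four parts:

- full mode with $X<qT$, of total length $A_1$;
- full mode with $X\ge qT$, of total length $A_2$;
- race mode, of total length $A_r$;
- normal mode, of total length $A_n$.

In full mode $X$ advances at rate 1, and $p(X/q)=0$ once $X\ge qT$. Lemma 6 therefore gives

$$M(A_1+A_2)\le\theta A_1+\int_0^{qT}\big(p(x/q)-\theta\big)^+dx=\theta A_1+q\rho .$$

Since $M\ge q(M-\theta)$, this yields

$$\frac{A_1}{q}+A_2\le\frac{\rho}{M-\theta}.\tag{6}$$

By Lemma 5, $Z(R)\le qT$. In particular, $X=Z\le qT$ in normal mode before time $R$. Consequently

$$A_1+A_n=\min\{X(R),qT\}\ge Z(R)=qA_r+A_n .$$

So $A_1+A_n\le qT$ and $A_r\le A_1/q$. Hence $R\le qT+A_1/q+A_2$, and (6) completes the proof. ∎

### C. Selecting One Copy

For an integer $d\ge1$, let $\epsilon_d=\exp\big(-d^2/(2m+2+d)\big)$.

**Lemma 8.** Suppose $G^q$ has a non-preemptive schedule of length $T'$ on at most $q(m+1)$ cores. Then $G$ has a non-preemptive schedule of length at most $(1+\epsilon_d)T'$ on $m+1+d$ cores.

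*Proof.* Put $\mu=m+1$, $m'=\mu+d$ and $z=m'/\mu$. Keep one copy of each vertex, chosen uniformly and independently. The result is a schedule of $G$ within $[0,T']$.

Its load $U(t)$ is a sum of independent 0-1 variables with total mean at most $\mu$. Hence $\mathbb E\,z^{U(t)}\le e^{\mu(z-1)}=e^d$. Fix a choice of copies with

$$\int_0^{T'}z^{U(t)}dt\le e^dT'.\tag{7}$$

Let $\gamma=\ln z$ and $\theta=m'-1/\gamma$. Since $\gamma\ge1-1/z\ge1/m'$, we have $0\le\theta<m'$. The inequality $x^+\le e^{x-1}$ gives

$$\frac{(U-\theta)^+}{m'-\theta}=\big(\gamma(U-\theta)\big)^+\le z^{U-m'}.$$

Apply Lemma 7 to this schedule, with one copy per vertex and $M=m'$. By (7), the resulting length is at most $(1+e^dz^{-m'})T'$. Finally, $\ln z\ge2d/(2\mu+d)$, so $e^dz^{-m'}\le\epsilon_d$. ∎

**Theorem 3.** Given a DAG with a path list of profile $\mathcal P$ and integers $m,d\ge1$, one can compute in deterministic polynomial time a non-preemptive schedule on $m+1+d$ cores of length at most $(1+\epsilon_d)R^*(m)$.

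*Proof.* If $R^*(m)=\mathrm{Gr}(m)$, any non-preemptive work-conserving schedule on $m$ cores suffices.

Otherwise take $q$ from (1) and $j$ from Lemma 1(c). Apply Lemma 7 to the contention-free schedule, with $M=qm+1$ and $\theta=j+1$. Its hypothesis holds because $1\le M-\theta=qm-j\le m$. By Lemma 2, $G^q$ is scheduled within $qL+r_j/(qm-j)=R^*(m)$. Now apply Lemma 8.

For the running time, we may assume $m+1+d<|V|$, since otherwise the contention-free schedule suffices. Also $q\le|V|$. Algorithm 1 has $O(q|V|)$ events, and each multiplies a common denominator of the clock values by at most $q$.

Given any partial choice of copies, the conditional expectation of the integral in (7) is a sum of $O(q|V|)$ products of rational numbers. So a choice satisfying (7) is found by fixing the copies one vertex at a time [12]. ∎

**Corollary 2.** The bound of Theorem 3 is also met, on the same cores, by a preemptive work-conserving scheduler with fixed vertex priorities. This holds even when vertices finish early.

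*Proof.* Order the priorities by start time in the schedule of Theorem 3. We show by induction that each vertex $v$ finishes no later than it does in that schedule.

Let $t$ lie in the scheduled interval of $v$. The predecessors of $v$ have finished by then. Every unfinished vertex of higher priority also has $t$ in its scheduled interval, so there are at most $m+d$ of them. Hence $v$ runs at time $t$ unless it has already finished. ∎

**Corollary 3.** If $G$ has a non-preemptive schedule of length $T$ on $K$ cores, then it has one of length at most $(1+\epsilon_d)\lceil K/m\rceil T$ on $m+1+d$ cores.

*Proof.* Apply Lemma 7 with $q=\lceil K/m\rceil$, $M=qm+1$ and $\theta=qm$, so that $\rho=0$. Then apply Lemma 8. ∎

### D. Extra Cores Are Necessary

Let $\mathrm{Bin}(n)$ denote the number of heads in $n$ fair coin tosses.

**Theorem 4.** Let $n\ge1$ and $d\ge0$ be integers with $n+d<m$, and let $u=\Pr[\mathrm{Bin}(n)>n/2+d]$. There is a DAG whose profile consists of $2m$ paths of equal length, and whose non-preemptive schedules on $m+d$ cores all have length at least

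$$\Big(1+\frac{u}{4n}\Big)R^*(m).$$

*Proof.* Let $w=2m-n$, so that $m+d<w$. Let $N\ge4$ be an integer. The DAG $G_0$ consists of $w$ parallel unit vertices. The DAG $G_i$ consists of one vertex of WCET $N^i$, in parallel with $N$ copies of $G_{i-1}$ in series.

The longest path of $G_i$ has length $N^i$, and $G_i$ is partitioned into $w+i$ generalized paths of that length. So $G_n$ has the stated profile, and $R^*(m)=2N^n$.

Let $N^iT_i(a)$ be the optimal non-preemptive length of $G_i$ on $a$ cores. For $1\le a<w$ we have $T_i(a)\ge2$, because $G_i$ contains $N^i$ copies of $G_0$ in series. Moreover, $T_0(a)\ge3$ if $a<w/2$.

Consider a schedule of $G_i$ on $a$ cores, where $2\le a<w$. The long vertex holds one core during an interval $I$ of length $N^i$. The $N$ copies of $G_{i-1}$ occupy disjoint time spans.

A copy whose span lies inside $I$ has only $a-1$ cores, so there are at most $N/T_{i-1}(a-1)$ such copies. At most two copies straddle an endpoint of $I$. The others lie outside $I$, and each takes at least $N^{i-1}T_{i-1}(a)$ time. Therefore

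$$T_i(a)\ge1+\Big(1-\frac2N-\frac1{T_{i-1}(a-1)}\Big)T_{i-1}(a).\tag{8}$$

The bracket is nonnegative, so the right-hand side is nondecreasing in both values of $T_{i-1}$.

Let $\eta=1/n$ and $u_i(a)=\Pr[a-\mathrm{Bin}(i)<w/2]$. We claim that for $0\le i\le n$ and $i<a<w$,

$$\liminf_{N\to\infty}T_i(a)\ge2+\eta\Big(\frac2{2+\eta}\Big)^iu_i(a).\tag{9}$$

This holds for $i=0$. For the inductive step, write the bounds (9) at level $i-1$ as $2+\alpha$ for $a$ cores and $2+\beta$ for $a-1$ cores. Both $\alpha$ and $\beta$ lie in $[0,\eta]$. By (8), the lower limit of $T_i(a)$ is at least

$$1+\Big(1-\frac1{2+\beta}\Big)(2+\alpha)=2+\frac{\alpha+\beta+\alpha\beta}{2+\beta}\ge2+\frac{\alpha+\beta}{2+\eta}.$$

Since $u_i(a)=\big(u_{i-1}(a)+u_{i-1}(a-1)\big)/2$, this proves (9).

Finally, $u_n(m+d)=u$ and $\big(2/(2+\eta)\big)^n\ge e^{-1/2}>1/2$. So $T_n(m+d)\ge2+u/(2n)$ for sufficiently large $N$. ∎

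**Example 3.** For $n=1$ and $d=0$, inequality (8) gives $\liminf T_1(m)\ge7/3$ for every $m\ge2$, whereas $R^*(m)=2L$. For any fixed $d$, taking $n=2d+1$ gives $u=2^{-n}$ and a loss independent of $m$. Hence no constant number of extra cores achieves $(1+o(1))R^*(m)$ as $m\to\infty$.

**Corollary 4.** Let $m$ be sufficiently large and $e^{-m}\le\epsilon\le m^{-3}$. The number of extra cores needed to schedule every DAG of every profile non-preemptively within $(1+\epsilon)R^*(m)$ is $\Theta(\sqrt{m\ln(1/\epsilon)})$.

*Proof.* Put $\ell=\ln(1/\epsilon)$. If $d\ge\ell+\sqrt{2(m+1)\ell}$, then $\epsilon_d\le\epsilon$. Since $\ell\le m$, Theorem 3 gives the upper bound.

Conversely, suppose that $d$ extra cores suffice. If $d>m/4-2$, then $d=\Omega(\sqrt{m\ell})$. Otherwise let $n=\lfloor m/2\rfloor$ and $y=\lfloor n/2\rfloor+d+1\le n$.

We use the standard estimate $\Pr[\mathrm{Bin}(n)=y]\ge e^{-n\Delta}/(n+1)$. Here $\Delta\le4(y/n-1/2)^2$ is the relative entropy of a coin of bias $y/n$ from a fair coin. Theorem 4 gives

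$$\epsilon\ge\frac{e^{-4(d+1)^2/n}}{4n(n+1)}\ge\frac{e^{-12(d+1)^2/m}}{2m^2}.$$

Since $\ell\ge3\ln m$, it follows that $12(d+1)^2/m\ge\ell/3-\ln2$. ∎

## VI. Extension to Multi-Task Systems

Under federated scheduling [8], each heavy task receives dedicated cores. Let a task have $C>L$ and an integer deadline $D\ge L$. The allocation in [2] is

$$m_{\rm LP}(D)=\min\{m:B(m)\le D\}.$$

Define $m^*(D)=\min\{m:R^*(m)\le D\}$. By Theorem 2, $m^*(D)$ cores suffice for every DAG with the profile under slotted scheduling. With fewer than $m^*(D+1)$ cores, some such DAG misses deadline $D$ under every slotted schedule. So $m^*$ is the optimal allocation for the profile, up to one time unit in the deadline.

**Theorem 5.** Write $D=\kappa L+S$ with $\kappa$ an integer and $0\le S<L$. Then

$$m^*(D)=\min\Big\{\Big\lceil\frac{C-L}{D-L}\Big\rceil,\ \Big\lceil\frac{m_{\rm LP}(L+S)}{\kappa}\Big\rceil\Big\},$$

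where the first term is omitted if $D=L$. If $D<2L$, then $m^*(D)=m_{\rm LP}(D)$. If $D\ge2L$, then

$$m^*(D)\le m_{\rm LP}(D)\le\Big\lceil\frac{\kappa}{\kappa-1}\,m^*(D)\Big\rceil\le 2m^*(D).$$

*Proof.* Since $F$ is nonincreasing, the formula follows if we show that $R^*(m)\le D$ exactly when $\mathrm{Gr}(m)\le D$ or $F(\kappa m)\le S$.

This is clear if $\mathrm{Gr}(m)\le D$. Otherwise $r_0>(\kappa-1)mL$, so $q\ge\kappa$. If $q=\kappa$, the equivalence is (1). If $q>\kappa$, then $R^*(m)\ge qL>D$, and Lemma 1(b) gives $F(\kappa m)>L>S$. So both sides are false.

For $\kappa=1$ the formula equals $m_{\rm LP}(D)$, because $B\le\mathrm{Gr}$. For $\kappa\ge2$, the first inequality follows from $R^*\le B$. At $m=m^*(D)$, Lemma 1(a) gives $q\le\kappa$, so $r_0\le\kappa mL$. Therefore

$$m_{\rm LP}(D)\le\Big\lceil\frac{r_0}{D-L}\Big\rceil\le\Big\lceil\frac{\kappa m}{\kappa-1}\Big\rceil. \qquad∎$$

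**Example 4.** For $2m$ paths of length $L$ and $D=2L$, we have $m_{\rm LP}(D)=2m-1$ and $m^*(D)=m$. So the factor 2 cannot be lowered.

## VII. Evaluation

We report no experiments, since the results are worst-case statements. The table evaluates the formulas for $m=8$ and $K$ paths of equal length, in units of $L$. The long-path row also equals the optimized bound of [3] on these DAGs.

| $K$ | 8 | 9 | 12 | 16 | 17 | 24 |
|---|---|---|---|---|---|---|
| Graham's bound | 1.875 | 2 | 2.375 | 2.875 | 3 | 3.875 |
| Long-path bound | 1 | 2 | 2.375 | 2.875 | 3 | 3.875 |
| $R^*$ | 1 | 2 | 2 | 2 | 3 | 3 |

The last row is attained by the slotted schedule of Lemma 4. The extra cores in Theorem 3 are significant at this scale, so the non-preemptive guarantee is mainly of interest for large $m$.

## VIII. Conclusion

This paper determined the best response time that a list of path lengths can guarantee in discrete time. When $C\le(m+1)L$, the long-path bound is already optimal up to rounding, whichever scheduler is used. Beyond that range, a designed scheduler gains a factor of up to $3/2$ in time or 2 in cores. Asymptotically, this gain needs no preemption.

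Two questions remain open. One is the exact non-preemptive limit without extra cores, which can exceed $R^*$ by Theorem 4. The other is whether a stronger guarantee holds when the path list is known to be greedy or optimal, since our hard DAGs may admit other lists as well.
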